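# A Tight Graph Condition for Resilient Average Consensus via Replication and Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider synchronous directed networks in which malicious agents broadcast arbitrary messages and each normal agent has at most $f$ malicious in-neighbors. Agents announce their initial values, and receivers know the sender of each message. The normal agents must agree on the average of the initial values after every misbehaving agent has been excluded. We determine the graphs on which a deterministic algorithm can do this. The graph must be strongly connected, and for some $r$, every pair of nodes at distance two must keep a path with at most $r$ relays that avoids any two admissible adversary sets not containing the receiver. On all such graphs, we obtain the exact average in finite time and detect every misbehavior, including misbehavior in relaying. The algorithm uses the network size and precomputed local tables, but the number of values an agent stores is bounded in terms of $r$ and the maximum in-degree alone. Under a stronger threshold condition, two-hop knowledge and three global constants replace the tables. For $r=1$, a simpler algorithm needs only two-hop knowledge. It removes two of the three path conditions in a theorem of Yuan and Ishii, weakens their connectivity condition to strong connectivity, and converges in finite time.

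**Index Terms**—Average consensus, directed graphs, fault detection, malicious agents.

## I. Introduction

Averaging is a basic operation in multi-agent systems [2], [3], and a single agent that ignores the update rule can move its result arbitrarily. Filtering algorithms [4] restore agreement but do not preserve the average. In *resilient average consensus* (RAC), the agents must instead find those who misbehave and remove their contributions exactly.

Hadjicostis and Domínguez-García [5] showed how to do this when correct trust assessments are supplied. Local tests that produce such assessments appear in [6]–[9]. Yuan and Ishii [1] gave a fully distributed solution for directed graphs with colluding $f$-local malicious nodes. They call a node *detectable* by node $i$ if it is an in-neighbor of $i$ or has $2f+1$ two-hop paths to $i$. Their main result [1, Theorem 1] gives detection and asymptotic RAC if every node can detect

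1. its two-hop in-neighbors,
2. its out-neighbors, and
3. the out-neighbors of its in-neighbors,

and if the graph stays strongly connected after any $f$-local set is removed. The path conditions are shown in [1] to be necessary for the detector used there. This leaves open what the problem itself requires.

A second line of work collects all initial values at every node. Dibaji, Safi and Ishii [10] do so on strongly $(2f+1)$-robust graphs, against the stronger Byzantine adversary. They use certified propagation [12]–[14]. Sundaram and Hadjicostis [11] tolerate $f$ malicious nodes in total on known $(2f+1)$-connected graphs. For broadcasting one value on a known graph, Pagourtzis, Panagiotakos and Sakavalas [15] proved a tight cut condition involving two adversary sets. These methods reach sparser graphs than [1] in some cases, but the averaging algorithms among them store data that grow with the number $n$ of nodes. Moreover, reliable broadcast only masks a faulty relay, whereas RAC must also identify it.

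The contributions of this paper are as follows; see Table I.

First, condition 1) and strong connectivity suffice (Theorem 1). With two-hop knowledge, the exact average is reached $O(nD)$ steps after the last node starts to misbehave, where $D$ is the diameter.

Second, we give a condition $(\mathrm P_r)$ such that a deterministic algorithm for RAC exists if and only if $(\mathrm P_r)$ holds for some $r$ (Theorem 2). Given $n$ and precomputed local tables, our algorithm attains it in finite time. Its storage depends only on $r$ and the maximum in-degree $\Delta$.

Third, under a threshold condition $(\mathrm T_r)$, two-hop knowledge and three global constants suffice, and all costs are polynomial (Theorem 3). This class contains the graphs of both [1] and [10]. We also show that two-hop knowledge cannot serve all solvable graphs (Proposition 3).

**Table I.** Comparison of resilient averaging results. Here $b_r$ is the largest number of nodes within $r$ hops upstream of a node.

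| | Graph condition | Prior knowledge | Stored values |
|---|---|---|---|
| [1] | $(\mathrm P_1)$, 2), 3), resilient connectivity | Two-hop | Those within two hops |
| [10] | Strongly $(2f+1)$-robust | Local | All $n$ values |
| Theorem 1 | $(\mathrm P_1)$ | Two-hop | $O(\Delta^2)$ |
| Theorem 2 | $(\mathrm P_r)$, necessary for some $r$ | Local tables, $n$, $r$, $\Delta$ | Function of $\Delta$, $r$ |
| Theorem 3 | $(\mathrm T_r)$ | Two-hop, $n$, $r$, $b_r$ | $O(\Delta^2rb_r)$ |

Several tools come from earlier work. Two-hop voting is from [9], [1]. Simulating a node by $2f+1$ copies is classical, and the version closest to ours is that of Lenzen and Medina [16], who add the copies as new nodes. Our cut argument and path decoder adapt [13], [15]. Checking a node by replaying its log is the idea of PeerReview [17], which relies on signatures. Staggered floods appear in [18], and depth-first traversal of directed networks in [19]. The main new ingredient is a transmission filter that keeps each relay's log bounded under any attack, so that every relay can be audited without cryptography.

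Section II describes the setting, and Section III gives the graph conditions and proves necessity. Sections IV and V present the two algorithms. Section VI contains examples, and Section VII concludes.

## II. Preliminaries and Problem Setting

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops, with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. An edge $(j,i)$ means that $i$ hears $j$. The in- and out-neighbor sets of $i$ are $\mathcal N_i^-$ and $\mathcal N_i^+$. Let $\operatorname{dist}(h,i)$ be the length of a shortest path from $h$ to $i$, and put
$$\mathcal N_i^{2-}=\{h:\operatorname{dist}(h,i)=2\},\qquad b_r=\max_i|\{h:\operatorname{dist}(h,i)\le r\}|.$$
The *relays* of a path are its nodes other than the two ends.

**Definition 1.** A set $\mathcal A\subseteq\mathcal V$ is *$f$-local* if each node outside $\mathcal A$ has at most $f$ in-neighbors in $\mathcal A$.

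Every set of at most $f$ nodes is $f$-local. Each set $\mathcal S$ has a smallest $f$-local superset $\operatorname{cl}(\mathcal S)$. It is reached in at most $n-1$ *closure rounds*, each of which adds all nodes with more than $f$ in-neighbors in the current set.

### B. Update Rule and Threat Model

At each time $k=0,1,\dots$, node $j$ broadcasts a possibly empty message $m_j[k]$. All its out-neighbors receive this same message and know that it comes from $j$. As in [5], [6], we do not treat forged sender identities.

At time $0$, each node announces its initial value $x_j\in\mathbb R$. A deterministic algorithm prescribes its later messages and its estimate from $x_j$, its prior knowledge, and the messages it has received.

The nodes in an unknown $f$-local set $\mathcal A$ are *malicious*. They know everything, may collude, and may send any messages. The nodes in $\mathcal N=\mathcal V\setminus\mathcal A$ are *normal* and follow the algorithm. The initial value of a malicious node is the number it announces, or $0$ if it announces none.

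A node *misbehaves* if it announces no real number at time $0$, or later sends a message other than the prescribed one. Let $\mathcal F_k$ be the set of nodes that have misbehaved by time $k$. Put $\mathcal F=\bigcup_k\mathcal F_k\subseteq\mathcal A$, and let $K$ be the first time with $\mathcal F_K=\mathcal F$.

**Assumption 1.** Node $i$ knows $f$, its index, and the sets $\mathcal N_j^-$ for $j\in\mathcal N_i^-\cup\{i\}$.

This is part of the knowledge assumed in [1]. We measure storage in *words*. A word is one index, counter, initial value, sum or ratio, or one number copied from a message. We never pack several values into one real number.

### C. Problem Statement

**Definition 2.** An algorithm *achieves RAC* on $\mathcal G$ if the following holds for every $f$-local $\mathcal A$, all initial values and all attacks. There is a set $\mathcal N_0$ with $\mathcal N\subseteq\mathcal N_0\subseteq\mathcal V\setminus\mathcal F$ such that all normal estimates converge to
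$$\overline X_{\mathcal N_0}=\frac1{|\mathcal N_0|}\sum_{j\in\mathcal N_0}x_j .$$
It achieves *exact RAC by time $T$* if all normal estimates equal $\overline X_{\mathcal V\setminus\operatorname{cl}(\mathcal F)}$ at all times $k\ge T$.

In [1], $\mathcal N_0$ consists of the nodes that always behave properly. Any $f$-local superset of $\mathcal F$ could be the adversary set, so $\mathcal V\setminus\operatorname{cl}(\mathcal F)$ consists of the nodes that could be normal. It equals $\mathcal V\setminus\mathcal F$ unless some node that follows the algorithm has more than $f$ misbehaving in-neighbors, and such a node is provably malicious. We prove impossibility for the weaker notion in Definition 2 and achievability for the stronger one.

## III. Graph Conditions for Resilient Average Consensus

### A. Path and Threshold Conditions

**Definition 3.** For $r\ge1$, the graph satisfies $(\mathrm P_r)$ if it is strongly connected and the following holds for all $i$ and all $h\in\mathcal N_i^{2-}$. For any two $f$-local sets $\mathcal A_1,\mathcal A_2$ not containing $i$, some path from $h$ to $i$ has at most $r$ relays, none of them in $\mathcal A_1\cup\mathcal A_2$.

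For a node $h$ and an $f$-local set $\mathcal B$, define the increasing sets
$$\mathcal S_1=\mathcal N_h^+\setminus\mathcal B,\qquad \mathcal S_{\tau+1}=\mathcal S_1\cup\{j\notin\mathcal B:|\mathcal N_j^-\cap\mathcal S_\tau|\ge f+1\}.\tag{1}$$

**Definition 4.** The graph satisfies $(\mathrm T_r)$ if it is strongly connected and $i\in\mathcal S_{r+1}$ for all $i$, all $h\in\mathcal N_i^{2-}$ and all $f$-local $\mathcal B$ not containing $i$.

For $r=1$, both conditions say that $\mathcal G$ is strongly connected and satisfies condition 1). Indeed, the relays of two-hop paths are in-neighbors of $i$, so an $f$-local set not containing $i$ covers at most $f$ of them. Conversely, any $2f$ or fewer relays split into two sets of size at most $f$.

### B. Necessary Graph Structure

**Lemma 1.** Let $\mathcal G,\mathcal G'$ be digraphs on $\mathcal V$, possibly equal, and let $\mathcal U,\mathcal B_1,\mathcal B_2$ be disjoint sets. Suppose that:

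- each node of $\mathcal U$ has the same prior knowledge and the same in-neighbors in both graphs, and these in-neighbors lie in $\mathcal U\cup\mathcal B_1\cup\mathcal B_2$;
- there are sets $\mathcal A_1\supseteq\mathcal B_1$ and $\mathcal A_2\supseteq\mathcal B_2$, which are $f$-local in $\mathcal G$ and $\mathcal G'$ respectively, with $\mathcal B_2\cap\mathcal A_1=\emptyset$;
- there are nodes $i\in\mathcal U\setminus(\mathcal A_1\cup\mathcal A_2)$ and $v\notin\mathcal U\cup\mathcal B_1\cup\mathcal B_2$.

Then no algorithm achieves RAC on both graphs.

*Proof.* Choose $x_1,\dots,x_n,x_v'$ linearly independent over $\mathbb Q$. Execution $E_1$ runs on $\mathcal G$ with adversary set $\mathcal A_1$ and initial values $x_1,\dots,x_n$. Execution $E_2$ runs on $\mathcal G'$ with adversary set $\mathcal A_2$ and with $x_v$ replaced by $x_v'$.

In $E_1$, the nodes of $\mathcal B_1$ send what they send in $E_2$. In $E_2$, the nodes of $\mathcal B_2$ send what they send in $E_1$. All other nodes follow the algorithm. Since $\mathcal B_1\cap\mathcal B_2=\emptyset$, this defines both executions by induction on time.

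By the same induction, each node of $\mathcal U$ receives the same messages in both. If RAC is achieved, the estimate of $i$ therefore has the same limit in $E_1$ and $E_2$. Each limit is a rational combination of the chosen numbers.

If no node misbehaves in $E_2$, the second limit is the average over $\mathcal V$, because $E_2$ is then also an execution with no adversary. This limit involves $x_v'$, and the first does not. If some node $u$ misbehaves in $E_2$, then $u\in\mathcal B_2$, so $u$ is normal in $E_1$. Then $x_u$ has a positive coefficient in the first limit and coefficient zero in the second. Both cases contradict linear independence. ∎

**Proposition 1.** If some algorithm achieves RAC on $\mathcal G$, even with full knowledge of $\mathcal G$ and unlimited storage, then $(\mathrm P_n)$ holds.

*Proof.* Suppose that $(\mathrm P_n)$ fails. Then there are nodes $v\ne i$ and $f$-local sets $\mathcal A_1,\mathcal A_2$ not containing $i$ such that every path from $v$ to $i$ has a relay in $\mathcal A_1\cup\mathcal A_2$. (If $\mathcal G$ is not strongly connected, take both sets empty.)

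Let $\mathcal U$ be the set of nodes that reach $i$ in $\mathcal G-(\mathcal A_1\cup\mathcal A_2)$, including $i$. Let $\mathcal B$ be the set of their in-neighbors outside $\mathcal U$. Then $\mathcal B\subseteq\mathcal A_1\cup\mathcal A_2$ and $v\notin\mathcal U\cup\mathcal B$. Apply Lemma 1 with $\mathcal G'=\mathcal G$, $\mathcal B_1=\mathcal B\cap\mathcal A_1$ and $\mathcal B_2=\mathcal B\setminus\mathcal A_1$. ∎

## IV. Detection by Replication

### A. Detection Algorithm Design

In [1], a detected node is cut out of the network. Its in-neighbors must then reclaim what they sent to it, which leads to conditions 2) and 3). We leave the node in place and let its out-neighbors do its computation.

To each node $j$ we attach a *virtual node* that never fails. Its state is $s_j[k]=(x_j,\varphi_j[k],\xi_j[k])$, where $\varphi_j\in\{0,1\}$ is a flag and $\xi_j$ is a token. The virtual states are defined from the messages actually sent. Physical nodes hold copies of them.

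*Flags.* The *ideal message* of $j$ at time $k+1$ is $(s_h[k])_{h\in\mathcal N_j^-}$. Initially $\varphi_j[0]=1$ exactly when $j$ announces no real number. We set $\varphi_j[k+1]=1$ exactly when one of the following holds:

- $\varphi_j[k]=1$;
- $m_j[k+1]$ is not the ideal message;
- more than $f$ in-neighbors $h$ of $j$ have $\varphi_h[k]=1$.

*Tokens.* A token holds a serial number, an addressee, its creator's index and flag, and numbers $M,Y,Z,X$. At time $0$, node $1$ holds token $0$, addressed to itself, with $M=Y=Z=0$ and $X$ undefined. The other nodes hold a blank token with serial number $-1$.

If $\xi_j[k]$ is not addressed to $j$, then $\xi_j[k+1]$ is the token with the largest serial number among $\xi_h[k]$, $h\in\mathcal N_j^-\cup\{j\}$. Otherwise virtual node $j$ creates the next token as follows.

1. It records $j$ and $\varphi_j[k]$, and replaces $M$ by the largest element of $\{M,j\}\cup\mathcal N_j^-$.
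2. If $\varphi_j[k]=0$, it adds $(x_j,1)$ to $(Y,Z)$.
3. If $M>j$, it addresses the token to $j+1$. Otherwise it sets $X=Y/Z$ (if $Z>0$), resets $Y=Z=0$, and addresses the token to $1$.

Thus $s_j[k+1]$ is a function of $m_j[k+1]$ and the states $s_h[k]$, $h\in\mathcal N_j^-\cup\{j\}$.

**Algorithm 1** (node $i$). Initialize copies of $s_j[0]$, $j\in\mathcal N_i^-\cup\{i\}$, from the announcements. At each time $k+1$:

1. *Transmit* the copies of $s_j[k]$, $j\in\mathcal N_i^-$.
2. *Vote.* For each $h\in\mathcal N_i^{2-}$, take as $s_h[k]$ the unique value reported by at least $f+1$ in-neighbors $j$ with $h\in\mathcal N_j^-$. Use a default if there is no unique such value.
3. *Update* each copy to $s_j[k+1]$.
4. *Output* the entry $X$ of the copy of $\xi_i[k+1]$, or $x_i$ if it is undefined.

### B. Convergence Analysis

Let $\mathcal I_k$ consist of $\mathcal F_0$ and the nodes that have sent a non-ideal message at some time in $\{1,\dots,k\}$.

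**Lemma 2.** Assume $(\mathrm P_1)$. If an $f$-local set $\mathcal B$ contains $\mathcal F_k$ or $\mathcal I_k$, then it contains both, and all copies held outside $\mathcal B$ are correct up to time $k$. In particular, $\operatorname{cl}(\mathcal F_k)=\operatorname{cl}(\mathcal I_k)$.

*Proof.* The claim holds at time $0$. Suppose that the copies outside $\mathcal B$ are correct at time $t<k$. For a node outside $\mathcal B$, the prescribed message at time $t+1$ is then the ideal one. Under either hypothesis on $\mathcal B$, the node sends it.

Let $i\notin\mathcal B$ and $h\in\mathcal N_i^{2-}$. At least $2f+1$ in-neighbors of $i$ hear $h$, and at most $f$ of them lie in $\mathcal B$. So the vote returns $s_h[t]$. Node $i$ now has all inputs of the updates it performs, and its copies are correct at time $t+1$.

For the last claim, take $\mathcal B=\operatorname{cl}(\mathcal F_k)$ and then $\mathcal B=\operatorname{cl}(\mathcal I_k)$. ∎

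**Theorem 1.** Let $\mathcal G$ be strongly connected, and let each $h\in\mathcal N_i^{2-}$ have at least $2f+1$ two-hop paths to $i$, for every $i$. Under Assumption 1, Algorithm 1 has the following properties.

(a) Only nodes of $\operatorname{cl}(\mathcal F)\subseteq\mathcal A$ are flagged, and a node is flagged as soon as it sends a non-ideal message. Each node of $\mathcal F_k$ is flagged by time $k+n$, and by time $k$ if it has at most $f$ malicious in-neighbors.

(b) A node's flag is seen at once by its normal out-neighbors, one step later by normal nodes at distance two, and within $(n+1)(D+1)$ steps by all normal nodes.

(c) Exact RAC is achieved by time $K+n(2D+3)$. Messages have $O(\Delta)$ words, and each node stores $O(\Delta^2)$ words.

*Proof.* By Lemma 2 with $\mathcal B=\mathcal A$, normal nodes always hold correct copies.

(a) Let $\mathcal L_k$ be the set of flagged nodes. The flag rule gives $\mathcal I_k\subseteq\mathcal L_k\subseteq\operatorname{cl}(\mathcal I_k)$, and each step performs a closure round. Hence
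$$\mathcal L_k\subseteq\operatorname{cl}(\mathcal F_k)\subseteq\mathcal L_{k+n}.\tag{2}$$
Suppose that $j$ has at most $f$ malicious in-neighbors and first misbehaves at time $k\ge1$. The set $\mathcal A\setminus\{j\}$ is $f$-local and contains $\mathcal F_{k-1}$. By Lemma 2, the message prescribed to $j$ at time $k$ is ideal, so $j\in\mathcal I_k$. The case $k=0$ is immediate.

(b) The first two claims follow from the correctness of the copies and votes.

When node $j$ first creates a token, $M$ becomes the largest index among $1,\dots,j$ and their in-neighbors. By strong connectivity, $M=j$ holds exactly when $j=n$. From then on $M=n$. So tokens are created by the nodes $1,2,\dots,n,1,2,\dots$ in turn.

Let $u_q$ be the creator of token $q$, with $u_0=1$. Define $t_0=0$ and
$$t_{q+1}=t_q+\operatorname{dist}(u_q,u_{q+1})+1.$$
By the triangle inequality, $t_q+\operatorname{dist}(u_q,j)$ is strictly increasing in $q$ for each $j$. Induction on $k$ now shows that token $q$ is created at time $t_q$, and that at time $k$ node $j$ holds the token with the largest $q$ satisfying $t_q+\operatorname{dist}(u_q,j)\le k$. Thus every node holds every token, within $D$ steps of its creation. Since $t_{q+1}-t_q\le D+1$, each node creates a token at least once in every $n(D+1)$ steps. This proves (b).

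(c) By (2), $\mathcal L_k=\operatorname{cl}(\mathcal F)$ for all $k\ge K+n$. The first $2n-1$ tokens created after time $K+n$ include a complete pass through $1,\dots,n$. The last token of that pass, and all later tokens, have $X=\overline X_{\mathcal V\setminus\operatorname{cl}(\mathcal F)}$. That token reaches every node by time $K+n+(2n-1)(D+1)+D$. The size bounds hold because a virtual state has $O(1)$ words. ∎

**Remark 1.** Lemma 2 does not depend on what the virtual nodes compute. If nodes know their own out-degrees and those of their in-neighbors, as in [1], the virtual nodes can also run push-sum [3] from $(y_j,z_j)=(x_j,1)$. Virtual node $j$ subtracts $(x_j,1)$ once, when it is flagged. From time $K+n$ on, this is the attack-free iteration on $\mathcal G$, with totals $\sum_{j\notin\operatorname{cl}(\mathcal F)}x_j$ and $n-|\operatorname{cl}(\mathcal F)|$. The ratios $y_j/z_j$ therefore converge to the same average at the attack-free geometric rate.

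## V. Detection by Auditing in General Directed Networks

For $r>1$, normal relays must forward values that they cannot verify. A wrong value then no longer shows that its sender misbehaved. To judge a relay, one must learn what it received, and sending that information creates more relay traffic to be judged.

We stop this growth with two rules. Every word that a virtual node emits is soon known to the whole network. A channel that has carried any other word stays closed for the rest of a cycle. The history of a channel over a cycle then has a description of constant length.

### A. Relay Schemes

A *symbol* is a word or silence, written $\bot$. A *frame* consists of $r$ consecutive times, called steps. In each frame, every virtual node $h$ emits a symbol, which is known to the nodes holding a copy of it.

A *relay scheme* passes this symbol on through *ports* of origin $h$. Each port has an owner and a step, and carries one symbol at that step. A message lists the sender's non-silent ports with their words. Each port has one of two *rules*.

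- A *source port* is owned by an out-neighbor of $h$. Its rule gives the symbol of $h$.
- Any other port has a threshold $\theta\ge1$ and a set of input ports. The inputs have origin $h$, belong to the preceding step, and are owned by in-neighbors of its owner. Its rule gives $w$ if $w$ is the only word carried by at least $\theta$ inputs, and $\bot$ otherwise.

Each node $i$ with $h\in\mathcal N_i^{2-}$ also has a *decoder*. It returns a symbol from what the ports of origin $h$ owned by in-neighbors of $i$ carried in the frame.

**Definition 5.** A scheme is *reliable with load $c$* if each node $j$ has a set $\Pi_j$ of at most $c$ of its ports, and for each $h$ and each $f$-local $\mathcal B$ there is a set $\Gamma(h,\mathcal B)$ of ports of origin $h$ owned outside $\mathcal B$, with the following properties. Consider any frame in which $h$ emits $a$, and every port of origin $h$ owned outside $\mathcal B$ carries either the value of its rule or $\bot$.

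- (R1) If $j\notin\mathcal B$, the rules of its ports of origin $h$ that are not in $\Pi_j$ give $\bot$.
- (R2) Suppose also that $a=\bot$, or that every port of $\Gamma(h,\mathcal B)$ carries the value of its rule. Then every port of $\Gamma(h,\mathcal B)$ carries $a$, and every decoder for $h$ outside $\mathcal B$ returns $a$.

**Lemma 3.** (a) Under $(\mathrm P_r)$, there is a reliable scheme with load $r\Delta^r$. The part needed by a node and by its copies has size bounded in terms of $\Delta$ and $r$.

(b) Under $(\mathrm T_r)$, there is a reliable scheme with load $rb_r$ that can be run from Assumption 1, $n$ and $r$.

*Proof.* (a) The ports of origin $h$ are the paths $(h,v_1,\dots,v_\tau)$ with $1\le\tau\le r$. Such a port has owner $v_\tau$ and step $\tau$. It is a source port if $\tau=1$. Otherwise its only input is $(h,v_1,\dots,v_{\tau-1})$, and $\theta=1$.

Let $\Pi_j$ contain all ports of $j$. There are at most $r\Delta^r$ of them, and (R1) is trivial. Let $\Gamma(h,\mathcal B)$ contain the ports with $v_1,\dots,v_\tau\notin\mathcal B$. In the situation of (R2), they carry $a$ by induction on $\tau$.

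Call a path from $h$ to $i$ with at most $r$ relays a *route*. A route delivers the symbol on the port obtained by deleting $i$ from it. Let $\mathcal R$ be the set of all relays of routes. Node $i$ has a table of the distinct sets $\mathcal B'\cap\mathcal R$, where $\mathcal B'$ is $f$-local and does not contain $i$. The decoder takes the first entry such that all routes whose relays avoid it deliver the same symbol, and returns that symbol. It returns $\bot$ if no entry qualifies.

If $i\notin\mathcal B$, the entry $\mathcal B\cap\mathcal R$ qualifies. For any qualifying entry $\mathcal B'\cap\mathcal R$, condition $(\mathrm P_r)$ gives a route whose relays avoid both $\mathcal B$ and $\mathcal B'$. This route delivers $a$, so the decoder returns $a$. Finally, $|\mathcal R|\le r\Delta^r$, which bounds the table.

(b) Each node $j$ has one port $(h,\tau)$ of step $\tau$ for each $h\in\mathcal V$ and $\tau\le r$. It is a source port if $h\in\mathcal N_j^-$. Otherwise $\theta=f+1$, and its inputs are the ports $(h,\tau-1)$ of the in-neighbors of $j$, with no inputs for $\tau=1$. The decoder applies the same threshold rule to the ports $(h,r)$.

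For $j\notin\mathcal B$, the rule of a non-source port gives a word only if some in-neighbor outside $\mathcal B$ carried that word in the preceding step. By induction on $\tau$, the rule of port $(h,\tau)$ at $j\notin\mathcal B$ gives $a$ or $\bot$, and it gives $\bot$ if $\operatorname{dist}(h,j)>\tau$. This proves (R1) with $\Pi_j=\{(h,\tau):\operatorname{dist}(h,j)\le\tau\}$. It also proves (R2) when $a=\bot$.

Let $\Gamma(h,\mathcal B)$ contain the ports $(h,\tau)$ of the nodes in the set $\mathcal S_\tau$ of (1). If $a$ is a word and these ports carry the values of their rules, they carry $a$ by induction on $\tau$. By $(\mathrm T_r)$, a decoder outside $\mathcal B$ sees $a$ at least $f+1$ times, and it sees any other word at most $f$ times. ∎

### B. Detection Algorithm Design

Fix a reliable scheme with load $c$. We define a new fault-free virtual network. Virtual node $j$ reads every message sent by physical node $j$. At the end of each frame, it also reads the symbols emitted by its virtual in-neighbors. The symbol it emits in a frame depends only on its state at the start of that frame.

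Starting at time $1$, frames are grouped into *slots* of $2n$ frames, and slots into *cycles* of $n(\ell+2)-1$ slots. Here $\ell$ is the report length, fixed below. A cycle lasts
$$\Lambda=2nr\,\bigl(n(\ell+2)-1\bigr)=O(r\ell n^2)$$
time steps. We regard time $0$ as cycle $0$.

*1) Posting.* In each slot, one word is *posted* to all virtual nodes. Each cycle performs a depth-first search from node $1$ against the direction of the edges.

The search stack $v_0=1,v_1,\dots,v_e$ satisfies $(v_t,v_{t-1})\in\mathcal E$, and its top node chooses the word. A node that has just entered the stack posts its *report* of $\ell$ words. After that, whenever it is on top, it posts the smallest index of an unvisited in-neighbor, which is then pushed. If there is none, it posts $0$ and is popped. By strong connectivity, the search takes $n\ell$ slots for reports, $n-1$ for pushes and $n$ for pops, which is one cycle.

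Within a slot, $v_t$ emits the word in frame $n-t$, for $t=e,\dots,1$. This brings the word to node $1$, which emits it in frame $n+1$. Every other node $h$ emits it one frame after first hearing it in the second half of the slot, that is, in frame $n+1+\operatorname{dist}(1,h)$. There are no other emissions.

All virtual nodes thus know the posted word at the end of the slot. From the posted words, each one tracks the stack height, its own stack position, the node now reporting, and which of its in-neighbors have been visited.

A node stays at one stack position during an interval of slots. Consequently:

> **(E)** Fix a cycle, a node $h$, and either the first or the second halves of the slots. The frames of these halves in which $h$ emits a word form a possibly empty progression $t,t+2n,t+4n,\dots$. Each emitted word is the word posted in its slot.

We call this progression a *run* of $h$.

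*2) Filtering.* We use two separate instances of each port, one in first halves and one in second halves. From now on, "port" means such an instance.

Virtual node $j$ scans each message of $j$ in a fixed order of ports. An entry $(p,w)$ is well formed if $p$ is a port of $j$ for the current step and half, $p$ is listed once, and $w$ is a word. A well-formed entry is *accepted* if one of the following holds.

- (F1) Port $p$ has no accepted entry in this cycle, and fewer than $2c$ ports of $j$ have one.
- (F2) The last accepted entry of $p$ in this cycle came exactly $2n$ frames ago, and its word was the word posted in that slot.

Everything else is rejected. A port counts as carrying $\bot$ unless it has an accepted entry.

Whatever $j$ sends, the accepted entries of a port occur every $2n$ frames, and all but possibly the last contain posted words. They are therefore described by the first frame, the number of entries, and the last word. If the last word proves to be the word posted in its slot, it is replaced by a special mark $\top$.

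The *log* of $j$ for a cycle consists of these descriptions for at most $2c$ named ports, together with the two runs of $j$. The *report* of $j$ consists of $x_j$, its flag at the start of the cycle, and its log for the previous cycle (empty in cycle $1$). We pad all reports to a common length $\ell$. Port names have $O(r)$ words in Lemma 3(a) and $O(1)$ words in Lemma 3(b), so we can take $\ell=O(rc)$ and $\ell=O(c)$, respectively.

*3) Auditing.* The *ideal message* of $j$ is formed in two stages. First, evaluate the rules of its ports on the symbols of its virtual in-neighbors and the accepted entries of its in-neighbors. Then keep only the entries that the filter of $j$ accepts. With this meaning of "ideal", define $\mathcal I_k$ as in Section IV-B.

Virtual node $j$ stores its own report and those of its in-neighbors. It raises its flag permanently in three cases.

- (A1) At once, if $j$ announces no real number or any part of a message of $j$ is rejected.
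- (A2) At the end of a cycle, if the stored logs show that at some time in the previous cycle, the accepted entries of $j$ differed from its ideal message.
- (A3) At the end of a cycle, if more than $f$ in-neighbors reported a raised flag in this cycle.

Lemma 4 shows that (A2) can be decided from the logs. Each virtual node also sums and counts the initial values in the unflagged reports of each cycle.

**Algorithm 2** (node $i$). Keep copies of the virtual nodes $j\in\mathcal N_i^-\cup\{i\}$, initialized from the announcements.

1. *Transmit.* At each time, compute the ideal message of $i$ from the copies and send it.
2. *Filter.* Pass the message of each $j\in\mathcal N_i^-\cup\{i\}$ to the copy of $j$.
3. *Update.* At the end of each frame, decode the symbols of the nodes in $\mathcal N_i^{2-}$ from the accepted entries. Read the symbols of the nodes in $\mathcal N_i^-\cup\{i\}$ from the copies. Advance all copies.
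4. *Output* the average of the unflagged reports of the last completed cycle, or $x_i$ if there are none.

### C. Convergence Analysis

**Lemma 4.** Virtual node $j$ can decide (A2) using $O(\Delta\ell)$ words. Rules (A1) and (A2) flag only nodes that already belong to $\mathcal I_k$ at the current time $k$. If $k$ lies in cycle $m$, all of $\mathcal I_k$ is flagged by the end of cycle $m+1$.

*Proof.* In each slot of the audited cycle, rename the posted word as $\top$ and leave all other symbols unchanged. This renaming is injective within the slot.

By (E) and (F2), the logs of $j$ and its in-neighbors determine, for each time, all their renamed accepted entries and emitted symbols. A port rule uses only data from one frame, and it only copies words and tests them for equality. Hence it commutes with the renaming. The filter depends on a word only through whether it was the posted word, which the renaming preserves.

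Virtual node $j$ can therefore go through the times of the cycle in order, compute its renamed ideal message, and compare it with its renamed accepted entries. By injectivity, these agree exactly when the originals agree. Only the logs and the data of one time are needed at once.

Rejected entries do not change the state of the filter, so an ideal message is accepted in full. Thus neither (A1) nor (A2) flags a node that announced a real number and has sent only ideal messages. Conversely, suppose that $j$ sends a non-ideal message in cycle $m$. If part of it is rejected, (A1) applies. Otherwise the message equals its accepted entries, and (A2) applies at the end of cycle $m+1$. A missing announcement is covered by (A1). ∎

**Lemma 5.** If an $f$-local set $\mathcal B$ contains $\mathcal F_k$ or $\mathcal I_k$, then it contains both, and all copies held outside $\mathcal B$ are correct up to time $k$. In particular, $\operatorname{cl}(\mathcal F_k)=\operatorname{cl}(\mathcal I_k)$.

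*Proof.* The claim holds at time $0$. We use induction on frames, with one extra assertion: in each completed frame, for each $h$, the ports of $\Gamma(h,\mathcal B)$ for the relevant half carried the symbol of $h$.

Suppose that the copies outside $\mathcal B$ are correct at the start of a frame. Until the final update of that frame, a copy changes only through messages that its holder hears or sends, so it stays correct. The prescribed messages outside $\mathcal B$ are therefore ideal. Under either hypothesis on $\mathcal B$, they are sent, and they are accepted in full. If time $k$ comes before the last step of the frame, we are done.

Otherwise, every port owned outside $\mathcal B$ carries the value of its rule or $\bot$, in this frame and in all earlier ones. By (R1), a node $j\notin\mathcal B$ only ever tries to use the at most $2c$ instances of the ports in $\Pi_j$. So the limit in (F1) rejects none of its entries.

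Suppose that $h$ emits a word in this frame, and let $p\in\Gamma(h,\mathcal B)$ belong to the current half. By the extra assertion, $p$ has so far carried exactly the emissions of $h$ in that half. By (E), there are two cases.

- The frame begins a run. Then $p$ has no accepted entry in this cycle, and (F1) holds.
- Node $h$ emitted the posted word $2n$ frames ago, and nothing since then in this half. Then (F2) holds.

In both cases $p$ carries the value of its rule.

Thus (R2) applies to every $h$, whether it emits a word or is silent. It gives the extra assertion for this frame, and it shows that all decoders outside $\mathcal B$ are correct. The final update therefore keeps the copies correct. The last claim follows as in Lemma 2. ∎

**Proposition 2.** Let $\mathcal G$ be strongly connected and have a reliable relay scheme. Under Algorithm 2, the following hold.

(a) Only nodes of $\operatorname{cl}(\mathcal F)$ are flagged. By time $k+(n+2)\Lambda$, every normal node has seen a raised flag for each node of $\operatorname{cl}(\mathcal F_k)$.

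(b) Exact RAC is achieved by time $K+(n+2)\Lambda$.

(c) Messages have $O(\ell)$ words. Apart from the description of the scheme, each node stores $O(\Delta^2\ell)$ words.

If every node, including the malicious ones, has at most $f$ malicious in-neighbors, then $n+2$ can be replaced by $3$.

*Proof.* By Lemma 5 with $\mathcal B=\mathcal A$, normal nodes hold correct copies. By Lemma 4 and (A3), the nodes flagged by time $k$ lie in $\operatorname{cl}(\mathcal I_k)=\operatorname{cl}(\mathcal F_k)$.

Let $k$ lie in cycle $m$. All of $\mathcal I_k$ is flagged by the end of cycle $m+1$. In each later cycle, (A3) performs a closure round. So $\operatorname{cl}(\mathcal I_k)$ is flagged by the end of cycle $m+n$, and these flags are posted in cycle $m+n+1$. That cycle ends by time $k+(n+2)\Lambda$, which proves (a).

For $k=K$, the flagged reports in that cycle and all later ones are exactly those of $\operatorname{cl}(\mathcal F)$. This proves (b).

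A message has at most $c$ entries. A node holds at most $\Delta+1$ copies, each with $O(\Delta\ell)$ words. This proves (c).

In the last case, every subset of $\mathcal A$ is $f$-local. No closure round is needed, and cycle $m+2$ suffices. ∎

### D. Necessary and Sufficient Graph Structure

We now state the main result.

**Theorem 2.** Consider a digraph $\mathcal G$ under the $f$-local malicious model of Section II.

(a) Some deterministic algorithm achieves RAC on $\mathcal G$ if and only if $\mathcal G$ satisfies $(\mathrm P_r)$ for some $r$.

(b) Suppose that $(\mathrm P_r)$ holds. In addition to Assumption 1, give each node $n$, $r$, $\Delta$, and its port lists and tables from Lemma 3(a). Then Algorithm 2 never flags a normal node, reports every misbehaving node to all normal nodes, and achieves exact RAC by time $K+O(r^3\Delta^rn^3)$. Each node stores $O(r^2\Delta^{r+2})$ words in addition to its lists and tables, whose size depends only on $\Delta$ and $r$.

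*Proof.* Part (b) follows from Lemma 3(a) and Proposition 2, with $c=r\Delta^r$ and $\ell=O(r^2\Delta^r)$. It gives sufficiency in (a). Necessity is Proposition 1. ∎

Thus, on any graph where RAC is possible at all, it is possible exactly, in finite time, and with complete detection. The tables can be avoided under the threshold condition.

**Theorem 3.** Suppose that $(\mathrm T_r)$ and Assumption 1 hold, and that the nodes know $n$, $r$ and a common integer $c\ge rb_r$. Then Algorithm 2 has the detection properties in Theorem 2(b) and achieves exact RAC by time $K+O(rcn^3)$. Messages have $O(c)$ words, and each node stores $O(\Delta^2c)$ words.

*Proof.* Combine Lemma 3(b) and Proposition 2, with $\ell=O(c)$. ∎

Some knowledge beyond Assumption 1 is unavoidable if one algorithm is to cover all solvable graphs.

**Proposition 3.** For $f=1$, there are two digraphs on $15$ nodes that both satisfy $(\mathrm P_4)$ and have the following property. No algorithm achieves RAC on both if each node's prior knowledge is limited to Assumption 1, its own out-neighbors, and constants common to the two graphs.

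The proof is given in the Appendix.

## VI. Examples and Comparisons

Throughout this section, $f\ge1$.

*1) Relation to earlier conditions.* The hypotheses of [1, Theorem 1] imply $(\mathrm P_1)$, so Theorem 1 covers all of those graphs.

A graph is *strongly $(2f+1)$-robust* [20], [10] if every nonempty set $\mathcal W$ contains a node that has $2f+1$ in-neighbors outside $\mathcal W$ or hears all of $\mathcal V\setminus\mathcal W$. Such graphs satisfy $(\mathrm T_n)$. To see this, fix $h$ and an $f$-local set $\mathcal B$. Let $\mathcal W$ consist of the nodes other than $h$ that lie outside $\mathcal B$ and outside all the sets in (1). A node of $\mathcal W$ does not hear $h$, and it has at most $f$ in-neighbors in each of $\mathcal B$ and $\bigcup_\tau\mathcal S_\tau$. So $\mathcal W$ is empty. Taking $\mathcal B=\emptyset$ gives strong connectivity.

*2) One-way layered rings.* Arrange $m\ge4$ layers of $2f+1$ nodes in a cycle, and let each node send to all nodes of the next layer. Condition $(\mathrm P_1)$ holds, so Theorem 1 applies.

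An out-neighbor of $i$ is at distance $m-1\ge3$ from $i$, and another node in the layer of $i$ is at distance $m$. Hence conditions 2) and 3) of [1] fail at every node. The in-degree $2f+1$ is optimal: by Proposition 1, any node that has a two-hop in-neighbor needs at least $2f+1$ in-neighbors.

*3) Ring lattices.* Let node $i$ hear $i-1,\dots,i-d$ modulo $n$, where $n>2d$. There is only one two-hop path from $i-2d$ to $i$, so [1] does not apply for any $d$. No node hears both $h$ and $h+d$. The complement of this pair shows that the graph is not strongly $(2f+1)$-robust either.

Suppose that $d\ge2f+1$. For $\tau\le d+1$, the set $\mathcal S_\tau$ contains all nodes outside $\mathcal B$ among $h+1,\dots,h+d+\tau-1$. This follows by induction, since a node outside $\mathcal B$ has at least $d-f\ge f+1$ in-neighbors outside $\mathcal B$. So $(\mathrm T_d)$ holds, with $b_d\le d^2+1$. Theorem 3 then gives exact RAC with $O(d^5)$ words per node, whatever the value of $n$.

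For $d\le2f$, Proposition 1 rules out every algorithm. The exact threshold for this family is therefore $d\ge2f+1$.

## VII. Conclusion

We have characterized the directed graphs on which a deterministic algorithm can achieve resilient average consensus against $f$-local malicious agents in a synchronous broadcast network. Replicating each agent at its out-neighbors removes the requirements that [1] places on out-neighbors. Filtering and auditing the relay traffic extends exact detection to every solvable graph, with storage bounded in terms of $\Delta$ and $r$.

Algorithm 2 is slow, since it posts one word at a time. In Theorem 2, the parameter $r$ can grow with $n$, the tables can be exponential in $r\Delta^r$, and we give no efficient way to compute them. It remains open whether polynomial storage and time suffice for exact detection on all solvable graphs.

## Appendix: Proof of Proposition 3

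Take disjoint sets $\mathcal U=\{u_1,u_2,u_3\}$, $\mathcal B=\{p_1,p_2,p_3\}$, $\mathcal B'=\{p_1',p_2',p_3'\}$ and $\mathcal W=\mathcal W_1\cup\mathcal W_2\cup\mathcal W_3$, where the $\mathcal W_t$ are disjoint pairs. Define $\mathcal G$ by three rules.

- Node $u_t$ hears $p_t$, $p_t'$ and the rest of $\mathcal U$.
- Each node of $\mathcal B\cup\mathcal B'$ hears exactly $\mathcal W$.
- Each node of $\mathcal W_t$ hears $p_t$, all of $\mathcal U\cup\mathcal B'$, and the rest of $\mathcal W$.

Define $\mathcal G'$ by exchanging primed and unprimed nodes in the last rule. The two graphs are isomorphic, and each node of $\mathcal U$ has the same prior knowledge in both. The set $\mathcal B$ is $1$-local in $\mathcal G$, and $\mathcal B'$ is $1$-local in $\mathcal G'$. Lemma 1 applies with $\mathcal A_1=\mathcal B_1=\mathcal B$, $\mathcal A_2=\mathcal B_2=\mathcal B'$ and $v\in\mathcal W$. So no algorithm with this knowledge achieves RAC on both graphs.

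It remains to verify $(\mathrm P_4)$ for $\mathcal G$. The closure of any two nodes outside $\mathcal B$ contains $\mathcal W$, hence $\mathcal B\cup\mathcal B'$, and hence $\mathcal U$. The closure of $p_t$ together with a node outside $\mathcal B$ contains $\mathcal W_t$, so it too equals $\mathcal V$. Thus every $1$-local set other than $\mathcal V$ is a singleton or a subset of $\mathcal B$. The union $\mathcal X$ of two such sets has at most two nodes outside $\mathcal B$.

Let $h\in\mathcal V$ and $i\notin\mathcal X$. If $h\notin\mathcal B$, then $h$ belongs to $\mathcal W\setminus\mathcal X$ or has an edge into it. If $h=p_t$, then one of its three out-neighbors, $u_t$ and the two nodes of $\mathcal W_t$, lies outside $\mathcal X$. So $h$ reaches some $w\in\mathcal W\setminus\mathcal X$ through at most one relay, which is outside $\mathcal X$.

If $i\notin\mathcal U$, then $i=w$ or $i$ hears $w$. If $i\in\mathcal U$, choose $s$ with $p_s',u_s\notin\mathcal X$, and continue along $w,p_s',u_s$ and, if necessary, to $i$. The resulting walk contains a path from $h$ to $i$ with at most four relays, none in $\mathcal X$. The case $\mathcal X=\emptyset$ gives strong connectivity. ∎

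## References

[1] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[5] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus," in *Proc. IEEE CDC*, 2022.

[6] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[7] C. N. Hadjicostis and A. D. Domínguez-García, "Shadow banning in directed graphs for fault-tolerant averaging," in *Proc. European Control Conf.*, 2025.

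[8] W. Zheng *et al.*, "Resilient average consensus: A detection and compensation approach," arXiv:2202.10814, 2022.

[9] L. Yuan and H. Ishii, "Secure consensus with distributed detection via two-hop communication," *Automatica*, vol. 131, 2021.

[10] S. M. Dibaji, M. Safi, and H. Ishii, "Resilient distributed averaging," in *Proc. American Control Conf.*, 2019. See also arXiv:2107.12450.

[11] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," in *Proc. ACM PODC*, 2004.

[13] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Inf. Process. Lett.*, vol. 93, 2005.

[14] L. Tseng, N. H. Vaidya, and V. Bhandari, "Broadcast using certified propagation algorithm in presence of Byzantine faults," arXiv:1209.4620, 2012.

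[15] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, vol. 30, 2017.

[16] C. Lenzen and M. Medina, "Robust routing made easy," arXiv:1705.04042, 2017.

[17] A. Haeberlen, P. Kouznetsov, and P. Druschel, "PeerReview: Practical accountability for distributed systems," in *Proc. ACM SOSP*, 2007.

[18] S. Holzer and R. Wattenhofer, "Optimal distributed all pairs shortest paths and applications," in *Proc. ACM PODC*, 2012.

[19] Y. Afek and E. Gafni, "Distributed algorithms for unidirectional networks," *SIAM J. Comput.*, vol. 23, 1994.

[20] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," in *Proc. American Control Conf.*, 2012.
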